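# Convergence of the Time-Reversed BSDE Iteration with Neural Networks, Learned Scores, and Finitely Many Trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** The time-reversed backward stochastic differential equation (BSDE) method estimates gradients for fine-tuning diffusion models by repeatedly regressing a simulated adjoint process on the state. Its existing convergence analysis requires a linear function class, the exact score, exact expectations, and exact minimization. In this paper, we remove all four requirements. Consider a neural network with analytic activation and $p$ bounded weights, fitted at each time on one fixed set of $N\ge 2p+3$ trajectories. We prove that $j$ iterations reduce the initial error by the factor $(C\varepsilon/j+C/\sqrt{jN})^j$, where the score error $\varepsilon$ need not be small. The remainder is proportional to the approximation and optimization errors, so neither sampling nor the score creates an error floor. An example attains this rate. For a single network in time and space, we prove geometric convergence of the fully discretized algorithm, and show that superlinear convergence fails in general.

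## I. Introduction

Fine-tuning a diffusion model toward a reward is a stochastic optimal control problem [3], and the gradient of its cost is given by an adjoint process. Adjoint matching [4] regresses on a pathwise adjoint, which is a noisy version of the adapted one. Mei and Taghvaei [1], [2] proposed to compute the adapted adjoint by reversing its BSDE in time. The reversed equation contains derivatives of the unknown solution, so the algorithm of [1] alternates between simulation and regression.

The main theoretical result of [1], its Proposition 2, bounds the distance from the $j$-th iterate to a fixed point by $(MT)^j/j!$ times the initial distance. It is stated for a finite-dimensional linear class, with the score, the expectations, and the minimization all exact. The implemented algorithm uses a neural network, a learned score, an approximate optimizer, and the same finite set of trajectories in every iteration. The extension to networks and approximate minimization is left open in [1], and an explanation of the observed accuracy is left open in [2].

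The closest other results concern sequential control variates, developed by Gobet and Maire [5], applied to BSDEs by Gobet and Labart [6], and combined with sparse interpolation in [7]. Their guarantees use linear approximation operators and sufficiently many fresh simulations per iteration, and give geometric convergence up to a threshold. Hutzenthaler, Kruse, and Nguyen [8] found the sharp factorial and square-root factorial rates of Picard iterations with exact conditional expectations. The analysis of the recent sampling-and-regression method [9] leaves out the minibatch optimization. None of these results covers nonlinear regression on reused trajectories.

This paper makes three contributions. (i) For regression at each time, we prove superlinear convergence to the true solution, up to approximation and optimization errors, for neural networks, any regular approximate score, and any $N\ge 2p+3$ (Proposition 4). (ii) For regression jointly in time and space, we prove geometric convergence and an oracle inequality with leading constant one, including the time-discretization error (Proposition 5). (iii) We show that both types of rate are attained. We also correct a step in the analysis of [1]: in its idealized setting, the iteration terminates after one step (Remark 1).

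Sec. II states the algorithm and the assumptions. Sec. III studies the regression targets and the function class, Sec. IV proves the convergence results, and Sec. V presents the examples.

## II. Problem Formulation

Consider the controlled diffusion on $\mathbb R^n$,
$$
dX_t=b(t,X_t)\,dt+g(t)\,dW_t,\qquad X_0\sim q_0,\qquad b:=f+gk, \tag{1}
$$
where $f$ is the pre-trained drift and $k$ is a fixed feedback law. Let $G:=gg^\top$ and $A:=(\nabla f)^\top$, where $\nabla$ is the spatial Jacobian. For a terminal cost $\ell_f$, the adapted adjoint solves $-dY_t=AY_t\,dt-Z_t\,dW_t$ with $Y_T=\nabla\ell_f(X_T)$. It has the form $Y_t=\phi(t,X_t)$, and the goal is to compute $\phi$. The score is $s:=G\nabla\log\rho$, where $\rho(t,\cdot)$ is the density of $X_t$. The algorithm has access to a fixed approximation $\hat s$.

From now on, the time argument of every function is reversed, so that $b(t,x)$ stands for $b(T-t,x)$, and so on. The process $X$ keeps its original clock. With $\phi_t:=\phi(t,\cdot)$ and traces taken componentwise,
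$$
\partial_t\phi=\nabla\phi\,b+\tfrac12\mathrm{Tr}(G\nabla^2\phi)+A\phi,\qquad \phi_0=\nabla\ell_f. \tag{2}
$$

The algorithm draws, once, $N$ independent copies $(\tilde X^i,\tilde W^i)$ of
$$
d\tilde X_t=(\hat s-b)\,dt+g\,d\tilde W_t,\qquad \tilde X_0\sim \mathrm{Law}(X_T). \tag{3}
$$
It starts from a deterministic $\phi^0$. At iteration $j$, it computes along each copy the target
$$
d\tilde Y^j_t=(A\tilde Y^j_t+\mathcal A'\phi^{j-1})\,dt+\nabla\phi^{j-1}g\,d\tilde W_t,\qquad \tilde Y^j_0=\nabla\ell_f(\tilde X_0), \tag{4}
$$
where $\mathcal A'v:=\nabla v\,\hat s+\mathrm{Tr}(G\nabla^2v)$ and all functions are evaluated at $(t,\tilde X_t)$.

Let $\langle\cdot,\cdot\rangle_t$ and $|\cdot|_t$ be the empirical inner product and norm at time $t$. For example, $|\tilde Y_t-v|_t^2=\frac1N\sum_i|\tilde Y^i_t-v(\tilde X^i_t)|^2$. We allow $N=\infty$, meaning that averages are expectations and the iterates are deterministic. The update is a regression over a class $\mathcal G$ with tolerance $\eta\ge0$, in one of two forms.

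**Slice-wise regression.** Here $\mathcal G$ consists of functions of $x$, and one is fitted at each time, as in [2]. The iterate $\phi^j_t\in\mathcal G$ is any choice, progressively measurable in the filtration of the $N$ copies of (3), with
$$
|\tilde Y^j_t-\phi^j_t|_t^2\le\inf_{\psi\in\mathcal G}|\tilde Y^j_t-\psi|_t^2+\eta^2,\qquad t\in[0,T]. \tag{5}
$$

**Joint regression.** Here $\mathcal G$ consists of functions of $(t,x)$, as in [1], and $\phi^j\in\mathcal G$ is any choice with
$$
|\tilde Y^j-\phi^j|_*^2\le\inf_{\psi\in\mathcal G}|\tilde Y^j-\psi|_*^2+\eta^2,\qquad |\cdot|_*^2:=\int_0^T|\cdot|_t^2\,dt. \tag{6}
$$

We make two assumptions.

**Assumption 1.** The functions $f,g,k,\hat s,\ell_f$ are smooth. All spatial derivatives of $f,k,\hat s$ of positive order are bounded. The functions $f,k,\hat s$ and the time derivatives of $f,\nabla f,k,\hat s$ grow at most linearly in $x$. The derivatives of $\ell_f$ grow at most polynomially. The law $q_0$ has a bounded density and moments of all orders.

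**Assumption 2.** $\mathcal G=\{F(\theta,\cdot):\theta\in\Theta\}$, where $F(\theta,z)$ is real analytic in $\theta\in\mathbb R^p$ and $z$ jointly, with $z=x\in\mathbb R^n$ or $z=(t,x)\in\mathbb R^{1+n}$. Each partial derivative of $F$ grows at most polynomially in $x$, locally uniformly in the other variables. Either $\Theta$ is compact, or $F$ is linear in $\theta$ and $\Theta=\mathbb R^p$.

Assumption 2 covers networks of any depth with bounded weights and tanh, sigmoid, softplus, SiLU, GELU, or sine activations. The parameters need not be identifiable, and $G$ may be singular. We exclude the trivial case where $\mathcal G$ has a single element.

The score error is measured by
$$
\delta(t)^2:=\mathbb E|(\hat s-s)(t,X_{T-t})|^2,\qquad \varepsilon:=\min\Big\{1,\int_0^T\delta(t)\,dt\Big\},
$$
with $\varepsilon=1$ if the score does not exist. Since $\varepsilon^2\le T\int_0^T\delta^2dt$, this error is controlled by the excess score-matching loss.

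## III. Regression Targets and Function Class

### A. Notations

Let $w(x):=(1+|x|^2)^{m/2}$. We use three Hilbert spaces of $\mathbb R^n$-valued functions:

(i) the space $\mathcal K$, with $\|v\|^2:=\sum_{|\nu|\le n+4}\int|\partial^\nu v|^2w^{-2}dx$;

(ii) the space $\mathcal K_T:=H^1([0,T];\mathcal K)$, with norm $\|\cdot\|_T$;

(iii) the space $\mathcal H$, with $\|v\|_{\mathcal H}^2:=\int_0^T\mathbb E|v_t(\tilde X_t)|^2dt$.

We fix $m\ge1$ so large that $\phi\in\mathcal K_T$, and that $F$ and the functions $V_\iota$ of Proposition 2 have bounded norms over compact parameter sets. The Sobolev embedding on unit balls gives $\mathcal K\subset C^4$ and
$$
|\partial^\nu v(x)|\le Cw(x)\|v\|,\qquad |\nu|\le4. \tag{7}
$$
For $v\in\mathcal K_T$, we have $\sup_t\|v_t\|\le C\|v\|_T$ and $\|v_t-v_r\|\le|t-r|^{1/2}\|v\|_T$. The Hilbert–Schmidt norm of a bilinear form is denoted by $\|\cdot\|_{\rm HS}$.

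Constants $C$ may change from line to line. They depend only on $n,T,m,g,q_0,\mathcal G$, the bounds on $f,k,\hat s$ in Assumption 1, and a failure probability $\alpha\in(0,1)$. They do not depend on $j,N,\varepsilon,\eta,\phi^0$, on the step size, or, once $m$ is fixed, on $\ell_f$.

### B. Error in the regression targets

For a progressively measurable $\mathcal K$-valued process $e$, let $R=R[e]$ solve
$$
dR_t=(AR_t+\mathcal A'e_t)\,dt+\nabla e_t\,g\,d\tilde W_t,\qquad R_0=0. \tag{8}
$$
By (2) and Itô's formula, $\phi_t(\tilde X_t)$ solves (4) when $\phi^{j-1}=\phi$, for every $\hat s$. Therefore
$$
\tilde Y^j_t=\phi_t(\tilde X_t)+R_t[\phi^{j-1}-\phi]. \tag{9}
$$

The regression sees $R_t$ only through its correlation with functions of $\tilde X_t$. To compute this correlation, let $\partial_t\Phi_{r,t}=A(t,\tilde X_t)\Phi_{r,t}$ with $\Phi_{r,r}=I$. For $v,e\in\mathcal K$ and $r\le t$, define
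$$
u(r,x):=\mathbb E[\Phi_{r,t}^\top v(\tilde X_t)\mid\tilde X_r=x],\qquad \xi:=(\nabla e)^\top u(r,\cdot),
$$
$$
\beta_{r,t}(x)[v,e]:=\xi(x)^\top\hat s(r,x)+\mathrm{Tr}\big(G(r)\nabla\xi(x)\big).
$$

**Proposition 1.** *(i) For every $v\in\mathcal K$,*
$$
v(\tilde X_t)^\top R_t[e]=\int_0^t\beta_{r,t}(\tilde X_r)[v,e_r]\,dr+\int_0^t(R_r^\top\nabla u+u^\top\nabla e_r)g\,d\tilde W_r. \tag{10}
$$
*(ii) We have $|u|+|\nabla u|\le Cw\|v\|$ and $\|\beta_{r,t}\|_{\rm HS}+\|\partial_t\beta_{r,t}\|_{\rm HS}\le Cw^4$.*

*(iii) There is a function $\lambda\ge0$ with $\int_0^T\lambda\le C\varepsilon$ such that, for almost every $r$ and all $t\ge r$, the bilinear form $\mathbb E\beta_{r,t}(\tilde X_r)$ has operator norm at most $\lambda(r)$.*

*Proof.* The noise in (3) is additive. Hence $\Phi$, its derivatives with respect to the starting point, and the derivatives of the flow of (3) are bounded by deterministic constants. Differentiating under the expectation and using (7), we bound $u$ and its first four spatial derivatives by $Cw\|v\|$. The backward Kolmogorov equation [15, Sec. 2.9] gives
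$$
du(r,\tilde X_r)=-A^\top u\,dr+\nabla u\,g\,d\tilde W_r.
$$
In the product rule for $u^\top R$, the terms with $A$ cancel. The remaining drift is $u^\top\mathcal A'e+\mathrm{Tr}(\nabla u\,G\,\nabla e^\top)=\beta_{r,t}[v,e]$, which proves (i).

The derivative $\partial_tu$ has the same form as $u$, with $v$ replaced by $\nabla v(\hat s-b)+\frac12\mathrm{Tr}(G\nabla^2v)+A^\top v$. Thus $|\partial_tu|+|\nabla\partial_tu|\le Cw^2\|v\|$. Both $\beta_{r,t}(x)$ and $\partial_t\beta_{r,t}(x)$ are sums of boundedly many products of a linear functional of $v$ and a linear functional of $e$. The Hilbert–Schmidt norm of such a product is the product of the two norms, which proves (ii).

If $\varepsilon=1$, then (iii) follows from (ii) with a constant $\lambda$. Otherwise, integration by parts with a cutoff gives, for almost every $r$,
$$
\mathbb E\big[(\zeta^\top\hat s+\mathrm{Tr}(G\nabla\zeta))(r,X_{T-r})\big]=\mathbb E\big[(\zeta^\top(\hat s-s))(r,X_{T-r})\big] \tag{11}
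$$
for every $C^1$ vector field $\zeta$ such that $\zeta$ and $\nabla\zeta$ grow polynomially.

Let $\|v\|=\|e\|=1$ and $\chi:=\beta_{r,t}(\cdot)[v,e]$. Taking $\zeta=\xi$ yields $|\mathbb E\chi(X_{T-r})|\le C\delta(r)$. To pass from $X_{T-r}$ to $\tilde X_r$, set $\omega(q,x):=\mathbb E[\chi(\tilde X_r)\mid\tilde X_q=x]$. The functions $\chi$ and $\omega$ and their first two spatial derivatives are bounded by $Cw^3$. Itô's formula for $X$ and the Kolmogorov equation for $\omega$ give
$$
\begin{aligned}
\frac{d}{dq}\mathbb E\,\omega(q,X_{T-q})&=\mathbb E\big[\partial_q\omega-\nabla\omega\,b-\tfrac12\mathrm{Tr}(G\nabla^2\omega)\big]\\
&=-\mathbb E\big[\nabla\omega\,\hat s+\mathrm{Tr}(G\nabla^2\omega)\big].
\end{aligned}
$$
By (11), this is at most $C\delta(q)$ in absolute value. Integrate over $[0,r]$ and use $\mathbb E\,\omega(0,X_T)=\mathbb E\chi(\tilde X_r)$. We obtain $|\mathbb E\chi(\tilde X_r)|\le C(\delta(r)+\varepsilon)=:\lambda(r)$. ∎

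**Remark 1 (The setting of [1]).** Let $\hat s=s$ and $N=\infty$. Then (9), (10), and (iii) give $\mathbb E[\tilde Y^j_t\mid\tilde X_t]=\phi_t(\tilde X_t)$ for every $\phi^{j-1}\in\mathcal K_T$. The loss in (6) is therefore $\|\psi-\phi\|_{\mathcal H}^2$ plus a constant. For an arbitrary class $\mathcal G\subset\mathcal K_T$, the first iterate is already a best approximation of $\phi$, up to the tolerance. The terms of (4) containing $\phi^{j-1}$ act purely as a control variate.

This differs from [1, Prop. 1], which identifies the regression function with the solution of
$$
\partial_t\psi=\nabla\psi\,(b-s)-\tfrac12\mathrm{Tr}(G\nabla^2\psi)+A\psi+\mathcal A'\phi^{j-1},\qquad\psi_0=\nabla\ell_f.
$$
That argument discards a martingale which is correlated with $\tilde X_t$. For example, take $n=g=1$, $f=\ell_f=0$, $k=-x/2$, $q_0=\mathcal N(0,1)$, and $\phi^0=x$, so that $s=-x$. The equation gives $\psi=2(1-\mathrm e^{t/2})x$, whereas the regression function is zero. We therefore work directly with (4)–(6).

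### C. Stability of the function class along trajectories

The regression controls function values at the samples, whereas (8) involves two derivatives. We need an inequality in the reverse direction for differences of elements of $\mathcal G$. The role of such norm equivalences in nonlinear least squares is discussed in [12].

For static samples, Sontag [10] showed that $2p+1$ generic experiments identify an analytic model. Grohs and Trödler [11] proved a stable version for tanh networks on compact sets of regular parameters. Here the samples move, and stability is needed at all times. We first record a factorization. Its method is Watanabe's construction of the standard form of a singular model [13], and we include the proof to track the growth in $x$.

We use Hironaka's theorem in the following form [14, Sec. 4]. If $K\not\equiv0$ is real analytic on $\mathbb R^d$, there are a $d$-dimensional analytic manifold and a proper analytic surjection $\pi$ from it onto $\mathbb R^d$ with this property: in suitable coordinates centered at any given point, $K\circ\pi$ is a monomial times a nonvanishing analytic function.

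**Proposition 2.** *Let $Q:=[-1,1]^{2p}$. There are finitely many functions $V_\iota(y,z)$, analytic for $y$ near $Q$ and all $z$, such that:*

*(i) $V_\iota(y,\cdot)\not\equiv0$ for every $y\in Q$;*

*(ii) each $z$-derivative of $V_\iota$ grows polynomially in $x$, uniformly in $y\in Q$ and $t\in[0,T]$;*

*(iii) every element of $\mathcal G-\mathcal G$ is a scalar multiple of some $V_\iota(y,\cdot)$ with $y\in Q$.*

*Proof.* The linear case reduces to the compact case by scaling. Let $H(\theta,\theta',z):=F(\theta,z)-F(\theta',z)$, and let $B$ be a closed ball in the $z$ variable. Apply Hironaka's theorem to $K:=\int_B|H|^2dz$.

Cover the compact set $\pi^{-1}(\Theta\times\Theta)$ by finitely many coordinate cubes, each rescaled to $Q$ and contained in a larger open coordinate cube. Since $K\ge0$, on each cube $K\circ\pi=y^{2\kappa}c(y)$ for a multi-index $\kappa$ and a function $c>0$.

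The $L^2(B)$ norm of $H(\pi(y),\cdot)$ is thus $O(|y_l|^{\kappa_l})$ for each $l$. Its $y_l$-derivatives of order below $\kappa_l$ vanish on $\{y_l=0\}$ for $z\in B$, and hence for all $z$ by analyticity. Consequently $H(\pi(y),z)=y^\kappa V(y,z)$ with $V$ analytic, which gives (iii). The identity $\int_B|V|^2dz=c(y)$ gives (i). Taylor's formula with integral remainder, applied in each $y_l$, writes $V(y,z)$ as an average of $\partial_y^\kappa[H(\pi(\cdot),z)]/\kappa!$ over points of $Q$, with weights independent of $z$. Assumption 2 then gives (ii). ∎

In the slice-wise case, define the continuous adapted process
$$
\Lambda_t:=\frac{\sup_{\iota,y}\|V_\iota(y,\cdot)\|}{\min_{\iota,y}|V_\iota(y,\cdot)|_t}\in(0,\infty].
$$
By Proposition 2, whenever $\Lambda_t$ is finite,
$$
\|\zeta\|\le\Lambda_t|\zeta|_t\qquad\text{for all }\zeta\in\mathcal G-\mathcal G. \tag{12}
$$

**Proposition 3.** *(i) In the slice-wise case, if $2p+3\le N\le\infty$, then $\sup_t\Lambda_t\le C$ with probability at least $1-\alpha$.*

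*(ii) In the joint case, $\|\zeta\|_T\le C\|\zeta\|_{\mathcal H}$ for all $\zeta\in\mathcal G-\mathcal G$.*

*Proof.* Given the Wiener path, the flows of (1) and (3) are diffeomorphisms whose Jacobian determinants are bounded below. So the densities of $\tilde X_t$ are bounded uniformly in $t$.

Let $\mathcal P$ be the set of laws of continuous paths $(x_t)$ whose marginal densities are at most $c_0$ and which satisfy
$$
\mathbb E|x_0|^q\le c_q,\qquad \mathbb E|x_t-x_r|^q\le c_q|t-r|^{q/2},\qquad q=1,2,\dots
$$
For constants $c_q$ determined by Assumption 1, the law of $\tilde X$ lies in $\mathcal P$. The set $\mathcal P$ is tight by Kolmogorov's criterion and weakly closed by the portmanteau theorem, so it is compact. Working over $\mathcal P$ makes our constants uniform in $\hat s$.

(i) Put $N_0:=2p+3$. For $N_0$ independent paths with law $P\in\mathcal P$, let
$$
L:=\min_{t,\iota,y}\sum_{i=1}^{N_0}|V_\iota(y,x^i_t)|^2.
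$$
We claim that $L>0$ almost surely.

Suppose that $V_\iota(y,x^i)=0$ for all $i$. A nonzero analytic function vanishes to finite order at each point. Hence, for each $i$, some component $V^{(i)}$ of an $x$-derivative of $V_\iota$, possibly of order zero, satisfies
$$
V^{(i)}(y,x^i)=0,\qquad\nabla_xV^{(i)}(y,x^i)\ne0.
$$
For each of the countably many choices of $\iota$ and $(V^{(i)})_i$, these conditions define a manifold of dimension $2p+nN_0-N_0=nN_0-3$. The configurations $(x^1,\dots,x^{N_0})$ in question therefore lie in countably many sets $S$, each a Lipschitz image of a cube of that dimension. The $\varrho$-neighborhood of such a set has volume $O(\varrho^3)$.

The paths are almost surely Hölder continuous with an exponent above $2/5$. If the joint path meets $S$, then for all large $J$ it is within $J^{-2/5}$ of $S$ at one of the times $lT/J$, $0\le l\le J$. By the density bound, this last event has probability $O(J\cdot J^{-6/5})$, which tends to zero. Fatou's lemma proves the claim.

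Since $L$ is a continuous functional of the paths, $P\mapsto P^{\otimes N_0}(L\le\varrho)$ is upper semicontinuous on $\mathcal P$. It decreases to zero as $\varrho\downarrow0$. By Dini's theorem, a single $\varrho>0$ makes it at most $\alpha/2$ on all of $\mathcal P$.

Now split the $N$ trajectories into $\lfloor N/N_0\rfloor$ disjoint blocks of size $N_0$. By Markov's inequality, with probability at least $1-\alpha$, at least half of the blocks have $L>\varrho$. In that case $|V_\iota(y,\cdot)|_t^2\ge\varrho/(4N_0)$ for all $t,\iota,y$. For $N=\infty$, use $|V_\iota(y,\cdot)|_t^2\ge\mathbb EL/N_0\ge\varrho/(2N_0)$.

(ii) The map $(y,P)\mapsto\int_0^T\mathbb E_P\min\{1,|V_\iota(y,t,x_t)|^2\}dt$ is continuous on the compact set $Q\times\mathcal P$. It is positive because the zero set of $V_\iota(y,\cdot)$ is Lebesgue null. It therefore has a positive minimum, while $\|V_\iota(y,\cdot)\|_T$ is bounded. Proposition 2(iii) concludes the proof. ∎

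## IV. Convergence Analysis

### A. Slice-wise regression

Let $a:=\sup_t\inf_{\psi\in\mathcal G}\|\psi-\phi_t\|$ be the approximation error, and assume $\sup_t\|\phi^0_t\|<\infty$. The following is our main result.

**Proposition 4.** *Let $2p+3\le N\le\infty$. There is an event $\Omega_\alpha$ of probability at least $1-\alpha$, determined by the state trajectories, such that all iterates satisfying (4) and (5) obey, for every $j\ge1$,*
$$
\sup_t\Big(\mathbb E\big[\mathbf 1_{\Omega_\alpha}\|\phi^j_t-\phi_t\|^2\big]\Big)^{1/2}\le\Big(\frac{C\varepsilon}{j}+\frac{C}{\sqrt{jN}}\Big)^j\sup_t\|\phi^0_t-\phi_t\|+C(a+\eta). \tag{13}
$$

*Proof.* Suppose first that $N<\infty$. The iterates depend on all the trajectories, so the targets are not independent. We handle this with (10), whose drift can be bounded uniformly over functions and whose martingale part needs only adaptedness.

*Step 1: localization.* Define
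$$
D_r:=\sup_{t\in[r,T]}\Big\|\frac1N\sum_i\beta_{r,t}(\tilde X^i_r)-\mathbb E\beta_{r,t}(\tilde X_r)\Big\|_{\rm HS}.
$$
Bound the supremum by the value at $t=r$ plus the integral of the norm of the $t$-derivative. Each term involves an average of independent centered Hilbert-space variables, so Proposition 1(ii) gives $\mathbb ED_r^2\le C/N$.

Let $\tau$ be the first time at which one of the continuous adapted processes
$$
\Lambda_t,\qquad\frac1N\sum_iw(\tilde X^i_t)^6,\qquad N\int_0^tD_r^2\,dr
$$
is at least a level $C_0$, with $\tau=\infty$ if there is no such time. By Proposition 3 and Markov's inequality, $C_0$ can be chosen independently of $N$ so that $\Omega_\alpha:=\{\tau=\infty\}$ has probability at least $1-\alpha$. Put
$$
E_j(t):=\big(\mathbb E[\mathbf 1_{t<\tau}\|\phi^j_t-\phi_t\|^2]\big)^{1/2}.
$$
The recursion (17) below shows inductively that each $E_j$ is bounded.

*Step 2: the empirical correlation.* Fix $j$, set $e_r:=\mathbf 1_{r<\tau}(\phi^{j-1}_r-\phi_r)$, and let $R^i$ solve (8) along the $i$-th trajectory. The drift of (3) grows linearly, and $(1+|x|)|\nabla w|+|\nabla^2w|\le Cw$. By Itô's formula and (7), the drift of $w(\tilde X^i)^2|R^i|^2$ is therefore at most $Cw^2|R^i|^2+Cw^6\|e\|^2$. Averaging over $i$, localizing the martingale term, and applying Gronwall's inequality give
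$$
\mathbb E\,\frac1N\sum_iw(\tilde X^i_t)^2|R^i_t|^2\le C\int_0^tE_{j-1}^2\,dr. \tag{14}
$$

Let $\Gamma_t:=\sup_{\|v\|\le1}\langle v,R_t\rangle_t$, and average (10) over the trajectories. On $\{t<\tau\}$, the drift part is bounded, uniformly in $\|v\|\le1$, by
$$
\int_0^t(\lambda(r)+D_r)\|e_r\|\,dr\le\int_0^t\lambda(r)\|e_r\|\,dr+\frac C{\sqrt N}\Big(\int_0^t\|e_r\|^2dr\Big)^{1/2}.
$$
The martingale part is a random linear functional of $v$. Sum the Itô isometry over an orthonormal basis of $\mathcal K$. Since the $\tilde W^i$ are independent, the mean squared norm of this functional is at most
$$
\frac C{N^2}\sum_i\mathbb E\int_0^t\big(w(\tilde X^i_r)^2|R^i_r|^2+w(\tilde X^i_r)^4\|e_r\|^2\big)dr\le\frac CN\int_0^tE_{j-1}^2\,dr,
$$
where we used (14). By Minkowski's inequality,
$$
\big(\mathbb E[\mathbf 1_{t<\tau}\Gamma_t^2]\big)^{1/2}\le\int_0^t\lambda E_{j-1}\,dr+\frac C{\sqrt N}\Big(\int_0^tE_{j-1}^2\,dr\Big)^{1/2}. \tag{15}
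$$

*Step 3: the regression.* Let $t<\tau$, $\psi\in\mathcal G$, and $\zeta:=\phi^j_t-\psi$. Expanding (5) and using (9) and (12),
$$
|\zeta|_t^2\le2\langle\zeta,R_t+\phi_t-\psi\rangle_t+\eta^2\le2|\zeta|_t\big(\Lambda_t\Gamma_t+|\phi_t-\psi|_t\big)+\eta^2. \tag{16}
$$
Hence $|\zeta|_t\le2\Lambda_t\Gamma_t+2|\phi_t-\psi|_t+\eta$. Before $\tau$, we also have $|\phi_t-\psi|_t\le C\|\phi_t-\psi\|$. Applying (12) again and taking the infimum over $\psi$ gives $\|\phi^j_t-\phi_t\|\le C(\Gamma_t+a+\eta)$. With (15), we conclude that
$$
E_j\le\mathcal SE_{j-1}+C(a+\eta),\qquad \mathcal SE(t):=C\int_0^t\lambda E\,dr+\frac C{\sqrt N}\Big(\int_0^tE^2dr\Big)^{1/2}. \tag{17}
$$
For $N=\infty$, take $\tau=\infty$. The martingale in (10) has mean zero, and the same argument gives (17) without the second term of $\mathcal S$.

*Step 4: iteration.* On nonnegative functions, $\mathcal S$ is monotone, subadditive, and positively homogeneous. Thus
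$$
E_j\le(\sup_tE_0)\,\mathcal S^j1+C(a+\eta)\sum_{l<j}\mathcal S^l1.
$$
As in [8], we use an exponential weight tuned to $j$. For $q>0$, let
$$
z_q(t):=\exp\Big(\frac{qt}T+q\,\frac{\int_0^t\lambda}{\int_0^T\lambda}\Big),
$$
where the last ratio is zero if $\int_0^T\lambda=0$. Then $1\le z_q\le \mathrm e^{2q}$, and
$$
\int_0^t\lambda z_q\,dr\le\frac{C\varepsilon}q\,z_q(t),\qquad\int_0^tz_q^2\,dr\le\frac T{2q}\,z_q(t)^2.
$$
It follows that
$$
\mathcal S^l1\le \mathrm e^{2q}\Big(\frac{C\varepsilon}q+\frac C{\sqrt{qN}}\Big)^l.
$$
The choice $q=l=j$ gives the first term of (13). Since $\varepsilon\le1$, a sufficiently large constant $q$ makes the expression in parentheses at most $1/2$. This bounds the sum and gives the second term. ∎

**Remark 2.** Proposition 4 has the following consequences.

(i) If $a=\eta=0$, then for each $t$ the iterates converge almost surely to $\phi_t$, for any $\hat s$ satisfying Assumption 1 and with only $2p+3$ trajectories. This follows from the Borel–Cantelli lemma on letting $\alpha\to0$. Order $p$ trajectories are needed in general: for $n=1$ and polynomials of degree below $p$, fewer than $p$ points do not determine the regression.

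(ii) For $N=\infty$, the factor in (13) is at most $(C\varepsilon)^j/j!$. This is the factorial rate stated in [1], with a constant that vanishes with the score error.

(iii) For a linear class with $\eta=0$, the regression is linear in its targets. The increments $\phi^{j+1}-\phi^j$ then satisfy (17) without the additive term. So the iterates converge to a limit at the same rate, even when $a>0$.

### B. Joint regression and time discretization

We now include the Euler–Maruyama scheme. Let $h=T/J$ and $t_l=lh$. Equations (3) and (4) are replaced by their Euler schemes, and $|\cdot|_*^2$ in (6) by $h\sum_{l<J}|\cdot|_{t_l}^2$, evaluated on the Euler trajectories.

We write $h=0$ for continuous time. In that case, we solve (8) once as an equation for a random linear map $R_t:\mathcal K_T\to\mathbb R^n$. Formula (9) then defines the targets even though $\phi^{j-1}$ depends on the entire trajectories.

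**Proposition 5.** *Let $\gamma:=\varepsilon+N^{-1/2}+h^{1/2}$. There is a constant $C$ such that, if $C\gamma\le1/2$, the following holds with probability at least $1-\alpha$. For all $\phi^0\in\mathcal K_T$, all iterates satisfying (6), all $j\ge1$, and all $\psi\in\mathcal G$,*
$$
\|\phi^j-\phi\|_T\le(C\gamma)^j\|\phi^0-\phi\|_T+CB, \tag{18}
$$
$$
\|\phi^j-\phi\|_{\mathcal H}^2\le\|\psi-\phi\|_{\mathcal H}^2+\eta^2+CB_j\big(\gamma B_j+\sqrt h\,\|\phi\|_T\big), \tag{19}
$$
*where $B:=\|\psi-\phi\|_T+\eta+\sqrt h\,\|\phi\|_T$ and $B_j:=B+(C\gamma)^{j-1}\|\phi^0-\phi\|_T$.*

*Proof.* The bounded linear maps $\mathcal K_T\to\mathbb R^n$ form a Hilbert space. In this space, consider
$$
e\mapsto e_t(x),\qquad e\mapsto\mathcal A'e_t(x),\qquad e\mapsto\nabla e_t(x)g(t),
$$
the last taken column by column. By Sec. III-A, these maps are polynomially bounded in $x$. They are also Hölder-$\frac12$ in $t$ and locally Lipschitz in $x$, with polynomially growing constants. The Burkholder–Davis–Gundy and Gronwall inequalities show that $\|R_t\|$ has bounded moments of all orders.

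Let $\tilde X^h$ and $R^h$ be the Euler approximations. The standard strong error bound [16, Ch. 10] gives $\|\tilde X^h_{t_l}-\tilde X_t\|_{L^q}\le C_q\sqrt h$ for $t\in[t_l,t_{l+1}]$ and every $q<\infty$. Hence the three maps above, and also $A$, differ by $O(\sqrt h)$ in every $L^q$ between $(t_l,\tilde X^h_{t_l})$ and $(t,\tilde X_t)$. Since $A$ is bounded, the same two inequalities give $\|R^h_{t_l}-R_t\|_{L^q}\le C_q\sqrt h$.

Apply this argument also to (4) with $\phi^{j-1}=\phi$, whose exact solution is $\phi_t(\tilde X_t)$. Its Euler solution equals $\phi_{t_l}(\tilde X^h_{t_l})+\Delta_l$, with $\|\Delta_l\|_{L^2}\le C\sqrt h\,\|\phi\|_T$. By linearity, the targets are $\phi+R^h[e^{j-1}]+\Delta$, where $e^j:=\phi^j-\phi$.

The bilinear forms $\langle v,R^h[e]\rangle_*$ and $\langle v,e\rangle_*$ on $\mathcal K_T$ are averages of $N$ independent forms whose Hilbert–Schmidt norms have bounded second moments. Their means are within $C\sqrt h$ of the means for $h=0$. For $h=0$, the first mean has operator norm at most $C\varepsilon$ by Proposition 1, and the second is the inner product of $\mathcal H$. By Markov's inequality, with probability at least $1-\alpha$, the following hold for all $v,e\in\mathcal K_T$:
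$$
\begin{aligned}
|\langle v,R^h[e]\rangle_*|&\le C\gamma\|v\|_T\|e\|_T,\\
\big||v|_*^2-\|v\|_{\mathcal H}^2\big|&\le C\gamma\|v\|_T^2,\\
|\Delta|_*&\le C\sqrt h\,\|\phi\|_T.
\end{aligned} \tag{20}
$$
We argue on this event. For small $\gamma$, Proposition 3(ii) and (20) give $\|\zeta\|_T\le C|\zeta|_*$ on $\mathcal G-\mathcal G$, and $|v|_*\le C\|v\|_T$ on $\mathcal K_T$. Take $\zeta=\phi^j-\psi$. As in (16),
$$
|\zeta|_*^2\le2\langle\zeta,R^h[e^{j-1}]+\Delta+\phi-\psi\rangle_*+\eta^2\le C|\zeta|_*\big(\gamma\|e^{j-1}\|_T+B\big)+\eta^2.
$$
Thus $\|e^j\|_T\le C\gamma\|e^{j-1}\|_T+CB$, and iterating proves (18).

Expanding (6) around $\phi$ instead gives
$$
|e^j|_*^2\le|\psi-\phi|_*^2+\eta^2+2\langle\zeta,R^h[e^{j-1}]+\Delta\rangle_*.
$$
By (18), the $\mathcal K_T$ norms of $e^j$, $e^{j-1}$, $\zeta$, and $\psi-\phi$ are at most $CB_j$. Applying (20) to each term proves (19). ∎

For a fixed network, the last term in (19) vanishes as $\gamma\to0$. The best approximation error in $\mathcal H$ is then achieved with constant one, up to the optimization tolerance.

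## V. Examples

### A. Sharpness of the superlinear rate

Take $n=2$, $T=1$, $f=k=0$, $g=I$, and $\ell_f=0$, so that $\phi=0$. Let $\hat s=(\sigma,0)$ with $\sigma\in[0,1]$. The iterates below do not depend on $q_0$, and a wide Gaussian $q_0$ makes $\varepsilon$ arbitrarily close to $\sigma$.

Identify function values in $\mathbb R^2$ with complex numbers, and let $\mathcal G=\{c\,\mathrm e^{\mathrm ix_1}:c\in\mathbb C\}$. Use (5) with $\eta=0$, write $\phi^j_t=c^j_t\,\mathrm e^{\mathrm ix_1}$, and start from $c^0_t=\mathrm e^{-t/2}$.

**Proposition 6.** *For all $j\ge1$ and $1\le N\le\infty$, with an absolute constant $C$,*
$$
\frac15\Big(\frac\sigma{2j}+\frac1{2\sqrt{jN}}\Big)^j\le\big(\mathbb E|c^j_1|^2\big)^{1/2}\le\Big(\frac{C\sigma}j+\frac C{\sqrt{jN}}\Big)^j.
$$

*Proof.* Let $x^i_t$ be the first coordinate of $\tilde X^i_t$, and put $z^i_t:=\mathrm e^{-\mathrm ix^i_t}\tilde Y^{j,i}_t$. The regression gives $c^j_t=\frac1N\sum_iz^i_t$, and Itô's formula gives
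$$
dz^i_t=\mathrm i\,(c^{j-1}_t-z^i_t)\,dx^i_t-\tfrac12z^i_t\,dt,\qquad z^i_0=0. \tag{21}
$$
Equation (4) implies $\mathbb E|z^i_t|^2\le C\int_0^t\mathbb E|c^{j-1}_r|^2dr$. Average (21) over $i$, and apply variation of constants and the Itô isometry. This gives (17) for $(\mathbb E|c^j_t|^2)^{1/2}$, with $\lambda=\sigma$, $a=\eta=0$, and no stopping. Step 4 of the proof of Proposition 4 yields the upper bound.

For the lower bound, let $\mu:=\sigma+\sqrt{j/N}$, and let $\mathbb P'$ be the law under which every $x^i$ has drift $\mu$. For finite $N$, Girsanov's theorem gives $\mathbb E(d\mathbb P'/d\mathbb P)^2=\mathrm e^j$. For $N=\infty$, no change of measure is needed.

By (21), the functions $m_j(t):=\mathrm e^{t/2}\,\mathbb E'c^j_t$ satisfy $m_0=1$ and $\dot m_j=\mathrm i\mu(m_{j-1}-m_j)$ with $m_j(0)=0$. Hence
$$
m_j(1)=\frac{(\mathrm i\mu)^j}{j!}\int_0^1jr^{j-1}\mathrm e^{-\mathrm i\mu r}dr.
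$$
Since $\mu^2\le2(j+1)$, the modulus of the integral is at least
$$
\int_0^1jr^{j-1}\cos(\mu(1-r))\,dr\ge1-\frac{\mu^2}{(j+1)(j+2)}\ge\frac13.
$$
The Cauchy–Schwarz inequality now gives $(\mathbb E|c^j_1|^2)^{1/2}\ge\mathrm e^{-(j+1)/2}\mu^j/(3\,j!)$. The bound $j!\le j^j$ completes the proof. ∎

### B. Joint regression is only geometric

Keep the same model, now with any $\sigma>0$. Use (6) with $N=\infty$ and $h=\eta=0$, over the functions $c\,\mathrm e^{-(1/2+\mathrm i\sigma)t}\mathrm e^{\mathrm ix_1}$, $c\in\mathbb C$. If $\phi^{j-1}$ has coefficient $c_{j-1}$, then (21) gives $\mathbb Ez_t=\mathrm i\sigma t\,c_{j-1}\mathrm e^{-(1/2+\mathrm i\sigma)t}$. The regression returns
$$
c_j=\mathrm i\sigma\,\frac{\int_0^1t\,\mathrm e^{-t}dt}{\int_0^1\mathrm e^{-t}dt}\,c_{j-1}=\mathrm i\sigma\,\frac{\mathrm e-2}{\mathrm e-1}\,c_{j-1}.
$$
The error is exactly geometric, with a ratio proportional to $\sigma$, and it diverges when $\sigma>(\mathrm e-1)/(\mathrm e-2)$. Thus the rate in Proposition 5 cannot be made superlinear, and a smallness condition on the score error is necessary there.

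### C. Comparison with the non-adapted adjoint

Take $n=g=1$, $f=k=0$, $\ell_f=x^2/2$, $q_0=\mathcal N(0,1)$, $\hat s=s$, and $\mathcal G=\{cx:c\in\mathbb R\}$. Then $\phi_t(x)=x$. Use (5) with $\eta=0$ and $\phi^0=0$, so that the first targets are the non-adapted adjoint.

At reversed time $T$, the error of the first fitted coefficient has the law of $\sum_iX^i_0W^i_T/\sum_i(X^i_0)^2$. Its mean square is $T/(N-2)$. In contrast, Remark 2(i) shows that further iterations on the same trajectories converge almost surely to the exact gradient as soon as $N\ge5$.

**Remark 3 (Limitations).** The constants come from resolution of singularities and compactness. They are not explicit, and may grow quickly with the dimension and the size of the network. The tolerance $\eta$ is an input to the bounds: we do not prove that a particular optimizer achieves a small one. The learned score is treated as fixed, which corresponds to training it on a separate batch. Time discretization is covered only for joint regression. Finally, as in the analysis of [1], the diffusion matrix does not depend on the state.
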